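# A Short Proof of a Large-Update Iteration Bound for Cartesian $P_*(\kappa)$-LCP Over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Zangiabadi, Sayadi Shahraki and Mansouri bounded the number of iterations of a large-update interior-point method, based on a parametric kernel function, for the Cartesian $P_*(\kappa)$ linear complementarity problem over symmetric cones. We give a short proof of their theorem, with the same constants and the same assumptions: $\kappa$ is given, and the starting point is strictly feasible and lies in the prescribed neighborhood of the central path. We show that an inner iteration acts on the eigenvalues of the scaled iterate as a gradient step with a small error. Neither exponential convexity nor differentiation of spectral functions is needed. For a cone of rank $r$ and the usual large-update parameters, the same proof allows a longer step, which lowers the bound from $O\left((1+2\kappa)\sqrt r\log r\log\frac r\varepsilon\right)$ to $O\left((\kappa+\log r)\sqrt r\log\frac r\varepsilon\right)$.

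**Keywords** Cartesian $P_*(\kappa)$ property · Symmetric cone · Large-update method · Kernel function · Nesterov-Todd scaling · Spectral geometric mean

## 1 Introduction

Let $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_N$ be a product of simple Euclidean Jordan algebras, with total rank $r$ and cone of squares $\mathcal K$. Given a linear map $\mathcal A:\mathcal J\to\mathcal J$ and $b\in\mathcal J$, the symmetric cone linear complementarity problem (SCLCP) is to find $x,s$ with

$$x\in\mathcal K,\qquad s=\mathcal Ax+b\in\mathcal K,\qquad\langle x,s\rangle=0.\tag{1}$$

Throughout, $\mathcal A$ has the Cartesian $P_*(\kappa)$ property for a given $\kappa\ge0$. This means that $z=\mathcal Ay$ implies

$$\langle y,z\rangle+4\kappa\sum_{\nu\in I_+}\langle y^{(\nu)},z^{(\nu)}\rangle\ge0,\qquad I_+=\{\nu:\langle y^{(\nu)},z^{(\nu)}\rangle\ge0\},\tag{2}$$

where $y^{(\nu)}$ is the component of $y$ in $\mathcal J_\nu$. The property is due to Kojima et al. [1] for matrices and to Luo and Xiu [2] for symmetric cones.

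Interior-point methods based on kernel functions were developed by Peng et al. [3] and Bai et al. [4]. They were carried over to symmetric optimization by Vieira [5], and to the Cartesian $P_*(\kappa)$-SCLCP in [6, 7], among others. Zangiabadi, Sayadi Shahraki and Mansouri [8], following Choi and Lee [9], used the kernel function

$$\psi(t)=\frac{t^2-1}{2}+\frac{\exp\left(p(t^{-q}-1)\right)-1}{pq},\qquad t>0,\quad p,q\ge1.\tag{3}$$

Their main result, Theorem 5 in [8], is an explicit iteration bound for the resulting large-update method.

Their proof takes the route that is standard in this literature. It has three stages.

1. The proximity function $\Psi$ is bounded after a step by the exponential convexity inequality $\Psi\big((P(y^{1/2})z)^{1/2}\big)\le\frac12(\Psi(y)+\Psi(z))$. This inequality is quoted from [5] and is usually derived from eigenvalue majorization.
2. The right-hand side is differentiated twice along the search direction, using the calculus of spectral functions on Jordan algebras.
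3. A step size is extracted from a worst-case analysis involving the inverse function of $-\psi'$.

The purpose of this paper is to prove the same theorem without these three stages. We show that the Nesterov-Todd scaled point of a pair $(y,z)$ differs from the midpoint $\frac12(y+z)$ by an explicit second-order term (Lemma 2). An inner iteration is therefore an inexact gradient step for $\Psi$, and one quadratic upper bound gives its decrease. We use only the basic facts listed in Section 2.1, and we prove everything else. The result, Theorem 2, covers a family of step sizes that contains the one in [8] as well as longer ones.

Several ingredients are known. The first-order relation between the scaled point and the midpoint belongs to the $v$-space approach of Jansen et al. [10] and Sturm and Zhang [11], and the reading of $-\psi'(v)$ as a steepest descent direction goes back to [3]. Lemma 1 is a known similarity relation (see [12]). Lemmas 3, 4 and 6, the scalar estimate of $\psi''$ in Lemma 5 and the final count have counterparts in [1, 8, 9]. The summation in Lemma 5 is the classical proof of Klein's trace inequality. We have not found Lemma 2, or this use of it, in the literature. Estimates of a similar kind for the metric geometric mean of matrices appear in [13].

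## 2 Preliminaries

### 2.1 Euclidean Jordan Algebras and Symmetric Cones

We write $e$ for the identity, $\langle x,y\rangle=\mathbf{Tr}(x\circ y)$, $\|x\|=\sqrt{\langle x,x\rangle}$, and $P(a)y=2a\circ(a\circ y)-a^2\circ y$ for the quadratic representation. The following facts are in Chapters II–IV of [14]. They pass from simple algebras to products componentwise.

**(J1)** Every $x\in\mathcal J$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_i(x)c_i$. The Jordan frame $c_1,\dots,c_r$ is an orthonormal family of elements of $\mathcal K$ of trace one, with sum $e$. One puts $f(x)=\sum_if(\lambda_i(x))c_i$ and $\det x=\prod_i\lambda_i(x)$. The cone $\mathcal K$ is self-dual, and $x\in\operatorname{int}\mathcal K$ if and only if $\lambda_{\min}(x)>0$.

**(J2)** For $a\in\operatorname{int}\mathcal K$, the operator $P(a)$ is self-adjoint, preserves each $\mathcal J_\nu$ and maps $\operatorname{int}\mathcal K$ onto itself. Moreover, $P(a)^{-1}=P(a^{-1})$, $P(a^{1/2})^2=P(a)$, and

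$$\det(P(a)x)=(\det a)^2\det x,\qquad(P(a)x)^{-1}=P(a)^{-1}x^{-1},$$

the last identity for invertible $x$.

**(J3)** (Peirce decomposition) If $a=\sum_ia_ic_i$, then $P(a)c_i=a_i^2c_i$, and every eigenvalue of $P(a)$ has the form $a_ia_j$.

By (J1), any two Jordan frames $\{c_i\}$ and $\{c_j'\}$ satisfy

$$\langle c_i,c'_j\rangle\ge0,\qquad\sum_i\langle c_i,c'_j\rangle=\sum_j\langle c_i,c'_j\rangle=1.\tag{4}$$

Hence, for all $x,y\in\mathcal J$ and every member $c$ of a Jordan frame,

$$\langle x,c\rangle\ge\lambda_{\min}(x),\qquad\lambda_{\min}(y)\ge\lambda_{\min}(x)-\|y-x\|.\tag{5}$$

The second inequality follows from the first by taking $c$ in the frame of $y$ with $\langle y,c\rangle=\lambda_{\min}(y)$.

The algorithm is defined through the Nesterov-Todd scaling point of $x,s\in\operatorname{int}\mathcal K$. This is the unique $w\in\operatorname{int}\mathcal K$ with $x=P(w)s$, namely $w=P(x^{1/2})\big(P(x^{1/2})s\big)^{-1/2}$ [15].

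### 2.2 The Scaled Point

With $w$ as above and $D=P(w^{1/2})$, we define the scaled point of the pair $(x,s)$ by

$$V(x,s):=D^{-1}x=Ds\in\operatorname{int}\mathcal K.$$

Clearly $V(\beta x,\beta s)=\beta V(x,s)$ for $\beta>0$. In matrix analysis, $V$ is known as the spectral geometric mean [16, 17]. The first lemma allows us to rescale a pair before computing the eigenvalues of its scaled point.

**Lemma 1** *For $x,s,a\in\operatorname{int}\mathcal K$, the elements $V(x,s)$ and $V\big(P(a)x,P(a)^{-1}s\big)$ have the same eigenvalues, with multiplicities.*

*Proof* By (J2), the polynomial $\xi\mapsto\det(x)\det(\xi x^{-1}-s)$ is unchanged when $(x,s)$ is replaced by $(P(a)x,P(a)^{-1}s)$. The particular choice $a=w^{-1/2}$ gives the pair $(u,u)$ with $u=V(x,s)$, so the polynomial equals $\prod_i(\xi-\lambda_i(u)^2)$. It therefore determines the eigenvalues of the scaled point, which are positive. □

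The next lemma is the key to the analysis.

**Lemma 2** *If $\lambda_{\min}(y)\ge\delta$ and $\lambda_{\min}(z)\ge\delta$ for some $\delta>0$, then*

$$\left\|V(y,z)-\frac{y+z}2\right\|\le\frac{\|y-z\|^2}{8\delta}.$$

*Proof* Let $w=\sum_i\omega_ic_i$ be the scaling point of $y$ and $z$, and put $D=P(w^{1/2})$ and $u=V(y,z)$. Then $y=Du$ and $z=D^{-1}u$, so

$$y+z-2u=(D-I)^2D^{-1}u=(D-I)(D+I)^{-1}(y-z).$$

By (J3), the eigenvalues of the self-adjoint operator $D$ lie between $\min_i\omega_i$ and $\max_i\omega_i$. Since $(\omega-1)/(\omega+1)$ increases with $\omega>0$, we get

$$\|y+z-2u\|\le\|y-z\|\,\max_i\frac{|\omega_i-1|}{\omega_i+1}.$$

Put $y_i=\langle y,c_i\rangle$ and $z_i=\langle z,c_i\rangle$. Both are at least $\delta$ by (5). From $y=D^2z$ and $Dc_i=\omega_ic_i$ we obtain $y_i=\omega_i^2z_i$. Therefore

$$\frac{|\omega_i-1|}{\omega_i+1}=\frac{|y_i-z_i|}{(\sqrt{y_i}+\sqrt{z_i})^2}\le\frac{\|y-z\|}{4\delta}.$$

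Combining the last two displays gives the claim. □

## 3 Interior-Point Algorithm for Cartesian $P_*(\kappa)$-SCLCPs

This section describes the method of [8] and establishes the properties of its search directions and proximity function that we need.

### 3.1 Search Directions

A pair $(x,s)$ is strictly feasible if $x,s\in\operatorname{int}\mathcal K$ and $s=\mathcal Ax+b$. Fix such a pair and $\mu>0$, and let $D=P(w^{1/2})$, where $w$ is the scaling point of $x$ and $s$. For displacements $\Delta x$ and $\Delta s$, put

$$v=\frac{V(x,s)}{\sqrt\mu},\qquad dx=\frac{D^{-1}\Delta x}{\sqrt\mu},\qquad ds=\frac{D\Delta s}{\sqrt\mu}.\tag{6}$$

The search directions are defined by

$$\Delta s=\mathcal A\Delta x,\qquad dx+ds=-\psi'(v).\tag{7}$$

The Cartesian $P_*(\kappa)$ property enters the analysis only through the following lemma.

**Lemma 3** *If $\Delta s=\mathcal A\Delta x$, then $\|dx-ds\|^2\le(1+4\kappa)\|dx+ds\|^2$. In particular, system (7) has a unique solution.*

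*Proof* By (J2), $\langle dx^{(\nu)},ds^{(\nu)}\rangle=\langle\Delta x^{(\nu)},\Delta s^{(\nu)}\rangle/\mu$. So (2) gives

$$-\langle dx,ds\rangle\le4\kappa\sum_{\nu\in I_+}\langle dx^{(\nu)},ds^{(\nu)}\rangle\le\kappa\sum_{\nu\in I_+}\|dx^{(\nu)}+ds^{(\nu)}\|^2\le\kappa\|dx+ds\|^2.$$

The inequality now follows from $\|dx-ds\|^2=\|dx+ds\|^2-4\langle dx,ds\rangle$. It shows that the linear map $\Delta x\mapsto dx+ds$ on $\mathcal J$ is injective, hence bijective. □

### 3.2 Properties of the Kernel Function and the Proximity Function

Put $\phi(t)=t^{-q-1}\exp\left(p(t^{-q}-1)\right)$. This function decreases from $\infty$ to $0$ on $(0,\infty)$, and $\phi(1)=1$. From (3),

$$\psi'(t)=t-\phi(t),\qquad\psi''(t)=1+\phi(t)\left(\frac{q+1}t+\frac{pq}{t^{q+1}}\right).\tag{8}$$

Thus $\psi''$ is decreasing, $\psi''\ge1$, $\psi(1)=\psi'(1)=0$ and $\psi\ge0$. For $v\in\operatorname{int}\mathcal K$, the proximity function and the norm-based measure are

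$$\Psi(v)=\sum_{i=1}^r\psi(\lambda_i(v)),\qquad\sigma=\|\psi'(v)\|.$$

**Lemma 4** *For every $v\in\operatorname{int}\mathcal K$ one has $\sigma^2\ge2\Psi(v)$.*

*Proof* Since $\psi''\ge1$,

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

Sum this over the eigenvalues $t$ of $v$. □

For $\sigma\ge1$ we use the notation

$$m=1+pq+q\ge3,\qquad\ell(\sigma)=1+\frac1p\log3\sigma,\qquad M(\sigma)=1+3m\sigma\,\ell(\sigma)^{\frac{q+1}q}.$$

The next lemma shows that $M(\sigma)$ bounds the curvature of $\Psi$ near $v$.

**Lemma 5** *Let $v\in\operatorname{int}\mathcal K$ have $\sigma\ge1$, and write $M=M(\sigma)$. Then $\lambda_{\min}(v)\ge3m\sigma/M$. Moreover, every $u\in\operatorname{int}\mathcal K$ with $\|u-v\|\le\sigma/M$ satisfies*

$$\Psi(u)\le\Psi(v)+\langle\psi'(v),u-v\rangle+\frac M2\|u-v\|^2.\tag{9}$$

*Proof* Define $t\in(0,1)$ by $\phi(t)=3\sigma$. Then $\exp(p(t^{-q}-1))\le3\sigma$, that is, $t^{-q}\le\ell(\sigma)$. Hence

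$$1+3m\sigma t^{-q-1}\le M.$$

This gives $t\ge3m\sigma/M$ and, by (8), $\psi''\le M$ on $[t,\infty)$.

We have $\psi'(t)=t-3\sigma\le-2\sigma$, while $\psi'(\lambda_{\min}(v))\ge-\sigma$. Since $\psi'$ is increasing, with slope at most $M$ on $[t,\infty)$, it follows that $\lambda_{\min}(v)\ge t+\sigma/M$. This proves the first claim, and (5) gives $\lambda_{\min}(u)\ge t$.

Let $v=\sum_i\lambda_ic_i$ and $u=\sum_j\eta_jc'_j$ be spectral decompositions. All $\lambda_i$ and $\eta_j$ lie in $[t,\infty)$, so Taylor's formula in one variable gives

$$\psi(\eta_j)\le\psi(\lambda_i)+\psi'(\lambda_i)(\eta_j-\lambda_i)+\frac M2(\eta_j-\lambda_i)^2.$$

Multiply by $\langle c_i,c'_j\rangle\ge0$ and sum over $i$ and $j$. By (4), the result is (9). □

### 3.3 The Large-Update Algorithm

Fig. 1 states the method. Each update of $\mu$ starts an outer iteration, and each update of $(x,s)$ is an inner iteration. As in [8], the iteration bound counts inner iterations.

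> **Input:** $\tau\ge1$, $\theta\in(0,1)$, $\varepsilon\in(0,r)$, and a strictly feasible pair $(x,s)$ with $\Psi(v)\le\tau$ for $\mu=1$.
>
> **while** $r\mu\ge\varepsilon$ **do**
>
> > $\mu:=(1-\theta)\mu$;
> >
> > **while** $\Psi(v)>\tau$ **do**
> >
> > > compute $(\Delta x,\Delta s)$ from (6) and (7), and $\alpha$ from (10) below;
> > >
> > > $(x,s):=(x+\alpha\Delta x,\ s+\alpha\Delta s)$.

**Fig. 1** The algorithm. Here $v=V(x,s)/\sqrt\mu$ always refers to the current $x$, $s$ and $\mu$.

## 4 Analysis and Complexity of the Algorithm

We bound the growth of $\Psi$ at an update of $\mu$, then its decrease in an inner iteration, and then count the iterations.

### 4.1 Bound of the Proximity Function During an Outer Iteration

An update of $\mu$ divides $v$ by $\sqrt{1-\theta}$. The following lemma bounds the effect on $\Psi$.

**Lemma 6** *If $v\in\operatorname{int}\mathcal K$ and $\Psi(v)\le\tau$, then $\Psi\left(v/\sqrt{1-\theta}\right)\le\frac2{1-\theta}(\tau+r)$.*

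*Proof* The function $g(t)=\psi(t)-\frac12(t^2-1)$ is decreasing and at least $-1$. So, for $\beta=1/\sqrt{1-\theta}>1$,

$$\psi(\beta t)\le\frac{\beta^2t^2-1}2+g(t)=\beta^2\psi(t)+(\beta^2-1)\left(\tfrac12-g(t)\right)\le\beta^2\left(\psi(t)+\tfrac32\right).$$

Sum this over the eigenvalues $t$ of $v$. □

### 4.2 The Default Step Size and the Decrease During an Inner Iteration

In an inner iteration we have $\Psi(v)>1$, so $\sigma>1$ by Lemma 4. We take the step size

$$\alpha=\frac1{\gamma M(\sigma)},\qquad\text{where }\gamma\text{ is a constant with }\gamma\ge1+\frac{6\kappa}m.\tag{10}$$

The choice $\gamma=3(1+2\kappa)$ is admissible, and it gives exactly the default step size $\bar\alpha$ of [8, Eq. 26].

**Theorem 1** *Let $(x,s)$ be strictly feasible with $\sigma\ge1$, and let $\alpha$ be given by (10). Then $(x_+,s_+)=(x+\alpha\Delta x,\ s+\alpha\Delta s)$ is strictly feasible, and $v_+=V(x_+,s_+)/\sqrt\mu$ satisfies*

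$$\Psi(v_+)\le\Psi(v)-\frac{\alpha\sigma^2}4.$$

*Proof* Write $M=M(\sigma)$, $\lambda=\lambda_{\min}(v)$, $y=v+\alpha\,dx$ and $z=v+\alpha\,ds$. By Lemma 5 and (10),

$$\lambda\ge3m\gamma\,\alpha\sigma\ge9(1+2\kappa)\alpha\sigma.\tag{11}$$

By (7) and Lemma 3, $\|dx+ds\|=\sigma$ and $\|dx-ds\|\le\sqrt{1+4\kappa}\,\sigma$. Hence $\|dx\|$ and $\|ds\|$ are at most $(1+2\kappa)\sigma$. Then (5) and (11) show that $\lambda_{\min}(y)$ and $\lambda_{\min}(z)$ are at least $\lambda/2$.

Since $x_+=\sqrt\mu\,Dy$, $s_+=\sqrt\mu\,D^{-1}z$ and $\Delta s=\mathcal A\Delta x$, the new pair is strictly feasible. By Lemma 1, $\Psi(v_+)=\Psi(u)$, where $u=V(y,z)$.

The midpoint of $y$ and $z$ is $v-\frac\alpha2\psi'(v)$. So Lemma 2 with $\delta=\lambda/2$, followed by (11), gives

$$u=v-\frac\alpha2\psi'(v)+h,\qquad\|h\|\le\frac{(1+4\kappa)\alpha^2\sigma^2}{4\lambda}\le\frac{\alpha\sigma}{18}.\tag{12}$$

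Thus $u$ is a gradient step from $v$ with a small error. As $\alpha M\le1$, we have $\|u-v\|\le\frac59\alpha\sigma\le\sigma/M$, and (9) yields

$$\Psi(u)-\Psi(v)\le-\frac{\alpha\sigma^2}2+\frac{\alpha\sigma^2}{18}+\frac M2\left(\frac59\alpha\sigma\right)^2\le-\frac{47}{162}\,\alpha\sigma^2\le-\frac{\alpha\sigma^2}4.\qquad\square$$

### 4.3 Iteration Bound

Let $\Psi_0\ge1$ be any upper bound for the values of $\Psi(v)$ immediately after the updates of $\mu$. By Lemma 6, one may always take $\Psi_0=\frac2{1-\theta}(\tau+r)$. Put

$$B=1+3\sqrt2\,(1+pq+q)\left(1+\frac1p\log3\sqrt{2\Psi_0}\right)^{\frac{q+1}q}.$$

We can now prove the main result.

**Theorem 2** *Let $\mathcal A$ have the Cartesian $P_*(\kappa)$ property, and let $p,q\ge1$, $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon<r$. Start the algorithm in Fig. 1 at a strictly feasible pair with $\Psi(v)\le\tau$ for $\mu=1$, and use the step size (10). Then all iterates are strictly feasible, and the total number of inner iterations is at most*

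$$4\gamma B\,\Psi_0^{\frac12}\left\lceil\frac1\theta\log\frac r\varepsilon\right\rceil.$$

*In particular, for the default step size of [8], where $\gamma=3(1+2\kappa)$, it is at most*

$$\left\lceil2(1+2\kappa)\left(6+18\sqrt2\,(1+pq+q)\left(1+\frac1p\log3\sqrt{2\Psi_0}\right)^{\frac{q+1}q}\right)\Psi_0^{\frac12}\right\rceil\left\lceil\frac1\theta\log\frac r\varepsilon\right\rceil,$$

*which is Theorem 5 of [8].*

*Proof* By Theorem 1, inner iterations preserve strict feasibility and decrease $\Psi$. So at the start of each of them, $\Psi=\Psi(v)$ satisfies $1<\Psi\le\Psi_0$.

The function $M(\sigma)/\sigma^2$ is decreasing for $\sigma\ge1$. Indeed, the logarithmic derivative of $\ell(\sigma)^{(q+1)/q}/\sigma$ is

$$\frac1\sigma\left(\frac{1+1/q}{p+\log3\sigma}-1\right)<0,$$

because $1+1/q\le2<1+\log3$. Also, $1<\Psi\le\Psi_0$ implies $M(\sqrt{2\Psi})\le B\sqrt\Psi$. With $\Psi_+=\Psi(v_+)$, Theorem 1 and Lemma 4 therefore give

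$$\Psi-\Psi_+\ge\frac{\sigma^2}{4\gamma M(\sigma)}\ge\frac{\Psi}{2\gamma M(\sqrt{2\Psi})}\ge\frac{\sqrt\Psi}{2\gamma B}.$$

Hence

$$\sqrt\Psi-\sqrt{\Psi_+}\ge\frac{\Psi-\Psi_+}{2\sqrt\Psi}\ge\frac1{4\gamma B}.$$

Since $\Psi$ is nonnegative, an outer iteration contains at most $4\gamma B\sqrt{\Psi_0}$ inner iterations.

Finally, after $k=\left\lceil\frac1\theta\log\frac r\varepsilon\right\rceil\ge1$ outer iterations we have $r\mu=r(1-\theta)^k<r\exp(-\theta k)\le\varepsilon$, and the algorithm stops. □

**Remark 1** Let $r\ge3$ and $\varepsilon\le1$. Take $p=\log r$, $q=1$, $\tau=O(r)$ and a fixed $\theta\in(0,1)$. Then $\Psi_0=O(r)$ and $B=O(\log r)$. The choice $\gamma=3(1+2\kappa)$ gives the bound

$$O\left((1+2\kappa)\sqrt r\log r\log\frac r\varepsilon\right)$$

of [8]. The smallest admissible choice, $\gamma=1+6\kappa/(2+\log r)$, gives

$$O\left((\kappa+\log r)\sqrt r\log\frac r\varepsilon\right).$$

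The gain arises because, in (12), $\kappa$ affects only the error $h$, and $h$ is controlled by $\lambda_{\min}(v)$ rather than by the curvature bound $M$.

## 5 Concluding Remarks

We have proved the iteration bound of [8], with its constants, by treating an inner iteration as an inexact gradient step. The noncommutative part of the analysis consists of the two short lemmas in Section 2.2 and the summation in Lemma 5.

The longer step of Remark 1 improves the bound for this particular large-update method, and we make no claim about the best bound over all interior-point methods. Over the nonnegative orthant, for example, other methods achieve a better dependence on $\kappa$ [18]. Since Lemmas 1–3 do not depend on the choice of kernel function, it is natural to ask what the same argument gives for other kernels, including those that are not exponentially convex.
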